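# Subspace-Decodable Mean Estimation in PCA Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that an unknown $\alpha\le\frac12$ fraction of a dataset in $\mathbb R^d$ has covariance bounded by the identity. The $\mathsf{SIFT}$ algorithm of Diakonikolas, Kane, Kongsgaard, Li and Tian [DKKLT20] finds an affine subspace, or *flat*, of dimension $\lceil 4/\alpha\rceil$ within distance $O(\alpha^{-1/2})$ of the mean of that fraction. We determine how far the dimension and accuracy of this step can be improved.

For $d\ge 2\alpha^{-3/2}$ and flats of dimension $D$ with $\frac1\alpha-1\le D<d$, the minimax expected squared distance is exactly
$$\frac{(1-\alpha)(d-D)}{\alpha(d+1)-1}.$$
We also construct one flat of dimension $\lceil 1/\alpha\rceil-1$ that passes within $(1+o(1))\alpha^{-1/2}$ of every mean consistent with the data, as $\alpha\to0$. For integer $1/\alpha$ and large $d$, neither this dimension nor the leading constant can be lowered.

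Lists of points do not share this property. If $L$ flats of dimension $D$ must cover every consistent mean and $L(D+1)=1/\alpha$, the optimal error for large $d$ is $\Theta(\sqrt{L/\alpha})$. Our algorithms use convex programming and do not match the running time of [DKKLT20].

## 1 Introduction

Mean estimation becomes ambiguous when most of the data is adversarial. If the inliers make up a $\frac1k$ fraction of the dataset, the outliers can imitate $k-1$ further inlier populations. List-decodable learning [CSV17] responds by allowing several answers. For inliers with covariance at most $\mathbf I$, a list of $O(k)$ points achieves error $O(\sqrt k)$, and this order is optimal [DKS18].

The algorithms of [DKKLT20] first produce a different kind of answer: a single flat of dimension $O(k)$ that passes near the inlier mean. The list is then sampled inside this flat. The flat is useful in its own right, since it replaces $d$ by $O(k)$ in any later estimation from trusted data.

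This step is modeled on principal component analysis. For a mixture of $k$ spherical Gaussians, PCA finds a flat of dimension $k-1$ containing the means [VW04]. The robust version is less economical. $\mathsf{SIFT}$ uses $\lceil4k\rceil$ dimensions and is analyzed to have squared error at most $14k$, and its fast variant needs a further logarithmic factor in the dimension. This suggests the following question.

*How many dimensions does a flat need when most of the data is adversarial, and how much accuracy does each further dimension buy?*

One might expect the error to deteriorate at the smallest feasible dimension. It does for lists, where we show that cutting the size from $2k$ to $k$ raises the worst-case error from $\Theta(\sqrt k)$ to $\Theta(k)$. For flats, however, the smallest dimension already gives the optimal leading constant.

### 1.1 Our results

Write $k=1/\alpha$. Call a point a *plausible mean* if it is the mean of some $\alpha$ fraction of the data with covariance at most $\mathbf I$. Section 2.3 gives the formal definition and our computational conventions. Our first result is a lower bound that is met with equality.

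**Theorem 1** (informal, cf. Theorem 4). *Let $\alpha\le\frac12$, $d\ge2\alpha^{-3/2}$ and $k-1\le D<d$. Over randomized estimators that output a flat of dimension $D$, the minimax expected squared distance from a plausible mean to the flat is*
$$(k-1)\cdot\frac{d-D}{d-(k-1)}.$$

For integer $k$, the value at $D=k-1$ is exactly $k-1$. It then falls linearly in $D$ and reaches zero only at $D=d$. Thus $o(d)$ further dimensions improve the error by a factor of only $1+o(1)$. The inliers in the hard instance have covariance exactly $\mathbf I$.

A bound in expectation allows the flat to miss a few plausible means badly. $\mathsf{SIFT}$ covers all of them at once, which is what mixture learning requires. We show that this stronger guarantee is asymptotically free.

**Theorem 2** (informal, cf. Theorem 6). *Let $\alpha\le\frac12$. An efficient algorithm outputs a flat of dimension at most $\lceil k\rceil-1$ that is within $(1+O(\alpha^{1/100}))\sqrt k$ of every plausible mean.*

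We have not optimized the exponent $1/100$. Our last result interpolates between one flat and a list of points. A flat of dimension $D$ is specified by $D+1$ points, so we charge $L$ such flats a budget of $B=L(D+1)$.

**Theorem 3** (informal, cf. Theorem 5). *Let $\alpha\le\frac12$, $d\ge\max(2B,2\alpha^{-3/2})$ and $\gamma=\alpha(B+1)-1$. The worst-case distance within which $L$ flats of dimension $D$ can cover all plausible means is infinite if $\gamma\le0$. Otherwise it is*
$$\Theta\left(\sqrt{k+L/\gamma}\right).$$

For integer $k$ the smallest feasible budget is $B=k$, and the error there is $\Theta(\sqrt{Lk})$. It ranges from $\Theta(\sqrt k)$ for one flat to $\Theta(k)$ for $k$ points. The same example shows that the list size $2/\alpha$ in [DKKLT20] cannot be lowered to $(1+o(1))/\alpha$ while covering every plausible mean at error $O(\alpha^{-1/2})$.

### 1.2 Related work

List-decodable mean estimation was introduced in [CSV17]. The lower bound $\Omega(\alpha^{-1/2})$ for lists whose size depends only on $\alpha$ is due to [DKS18]. Our hard instances follow their principle of placing many overlapping inlier distributions under one dataset. Fast algorithms appear in [CMY20, DKKLT20, DKKLT22]. The last of these runs in almost-linear time and loses a logarithmic factor in the error. Much longer lists for Gaussian inliers are studied in [CCKL25].

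The closest work to ours is [DKKLT20], which introduced the reduction to a flat. Liu et al. [LHZ+23] adapt $\mathsf{SIFT}$ to estimation with a small trusted sample. They use more than $8/\alpha$ dimensions and obtain rates that are optimal up to constants. The algorithm of [DKLP23] recovers exactly $k$ clusters of a nearly uniform mixture, under a separation assumption that we do not make. For a single estimate and a fraction $\varepsilon<\frac12$ of outliers, [CSS24] efficiently attains the optimal order $\sqrt{\varepsilon/(1-2\varepsilon)}$. The term $L/\gamma$ in Theorem 3 is an analogous blow-up near breakdown. We know of no earlier work that determines the optimal dimension or accuracy of a flat in this problem.

Several of our tools have established precedents.

- Choosing a maximally spread solution of a moment relaxation is the approach to list decoding in [KKK19, RY20].
- Our log-determinant objective and its optimality condition come from D-optimal design [KW60]. Lemma 2 is a matrix relative of the Hammersley–Chapman–Robbins inequality.
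- Writing a fractional projection as a mixture of projections is standard in online PCA [WK08].
- The general rounding of [VVYZ07] for covering $N$ points by a flat loses a factor $O(\sqrt{\log N})$, which we must avoid. Our Lemma 5 is closer in spirit to the theorem of Ball and Prodromou [BP09], which can be read as a sharp bound for removing a single dimension.

### 1.3 Technical overview

**An exactly isotropic hard instance.** We index $d+1$ inlier populations by the vertices of a simplex. A data point is the centroid of a random set of vertices, and it belongs to the population of each of them. By symmetry, each population's covariance has at most two distinct eigenvalues. We tune the law of the set size until they agree.

**An enclosing ellipsoid.** If $\mathbf C$ is the covariance of any distribution over plausible means, then $\operatorname{Tr}\mathbf C(\mathbf I+\mathbf C)^{-1}\le k-1$. This inequality survives a semidefinite relaxation. Maximizing $\log\det(\mathbf I+\mathbf C)$ gives an ellipsoid around all plausible means, and sampling its axes matches the lower bound.

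**Covering every mean.** Suppose the plausible means form noticeably fewer than $k$ distant groups. Then there are dimensions to spare, and a random projection concentrates.

Otherwise, the groups use up almost all of the data. This forces every plausible mean to lie within $o(\sqrt k)$ of one of $(1+o(1))k$ points. We remove the excess dimensions by moving these points until they become affinely dependent. The perturbation is built from random signs, which divide the displacement evenly among the points.

## 2 Preliminaries

### 2.1 Notation

Matrices are in boldface, $\|\cdot\|$ is the Euclidean or operator norm, and $\mathbb 1$ is the all-ones vector. A *$D$-flat* is an affine subspace of dimension at most $D$. We set $k=1/\alpha$, which need not be an integer, and $\kappa=k-1$. The *effective dimension* of $\mathbf C\succeq\mathbf 0$ is
$$\operatorname{edim}(\mathbf C)=\operatorname{Tr}\,\mathbf C(\mathbf I+\mathbf C)^{-1}=\operatorname{Tr}\left(\mathbf I-(\mathbf I+\mathbf C)^{-1}\right).$$
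It is monotone in the Loewner order. All hidden constants are absolute.

### 2.2 Useful facts

**Fact 1** (optimality of PCA). *If a distribution has covariance eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, then its mean squared distance to any $D$-flat is at least $\sum_{i>D}\lambda_i$.*

**Fact 2** ([DG03]). *Let $\mathbf\Pi$ project onto a uniformly random $m$-dimensional subspace of $\mathbb R^{N}$. For fixed $x$ and $\delta\in(0,1)$, we have $x^\top\mathbf\Pi x\in(1\pm\delta)\frac mN\|x\|^2$ except with probability $2e^{-\Omega(\delta^2m)}$.*

**Fact 3** (Hanson–Wright, [RV13]). *Let $\xi$ have independent coordinates with mean zero, variance one and sub-Gaussian norm $O(1)$. If $\mathbf 0\preceq\mathbf M\preceq\theta\mathbf I$ and $\delta\in(0,1)$, then $\xi^\top\mathbf M\xi\in(1\pm\delta)\operatorname{Tr}\mathbf M$ except with probability $2e^{-\Omega(\delta^2\operatorname{Tr}(\mathbf M)/\theta)}$.*

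### 2.3 Subspace-decodable mean estimation

A *dataset* consists of points $X_1,\dots,X_n\in\mathbb R^d$ and positive weights $q_i$ summing to one. The points form the rows of $\mathbf X$. For a probability vector $w$, let $\mu_w$ and $\operatorname{Cov}_w$ be the weighted mean and covariance.

**Definition 1.** A probability vector $w$ is *admissible* if $w\le kq$ entrywise and $\operatorname{Cov}_w\preceq\mathbf I$. In that case $\mu_w$ is a *plausible mean*.

We assume that the input has at least one plausible mean. In [DKKLT20], $q$ is uniform, and some set $S$ of $\alpha n$ points has second moment at most $\mathbf I$ about the true mean $\mu^*$. The uniform distribution on $S$ is then admissible, and its mean is within distance $1$ of $\mu^*$. Our distance bounds therefore apply to $\mu^*$ after adding $1$.

The minimax risk is
$$\mathcal R(\alpha,d,D)=\inf_F\ \sup_{\text{datasets}}\ \sup_{\text{plausible }\mu}\ \mathbb E\operatorname{dist}(\mu,F)^2,$$
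where $F$ ranges over randomized maps from datasets to $D$-flats.

We call an algorithm *efficient* if it uses, in expectation, polynomially many arithmetic operations, random draws, eigendecompositions, and semidefinite or log-determinant programs of polynomial size. We treat these primitives as exact and do not analyze bit complexity.

## 3 The minimax error of one flat

We construct the hard instance in Section 3.1 and match it in Section 3.2.

### 3.1 The hard instance

**Lemma 1.** *Let $\alpha\le\frac12$ and $d>\kappa$, and put $M=d+1$ and $t=\alpha M$. Suppose that $t$ is an integer or that $M\ge2\alpha^{-3/2}$. Then some random variable $u$ with values in $\{1,\frac12,\dots,\frac1M\}$ has*
$$\mathbb Eu=\frac1t,\qquad \operatorname{Var}u=v^*:=\frac1d\left(1-\frac1t\right)\left(\frac1t-\frac1M\right).$$

*Proof.* Note that $1<t<M$. Mixing two laws with the same mean mixes their variances linearly. So it suffices to find laws of mean $1/t$ with variances on either side of $v^*$.

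The law supported on $\{\frac1M,1\}$ has variance $dv^*\ge v^*$. With $s=\lfloor t\rfloor$, the law supported on $\{\frac1{s+1},\frac1s\}$ has variance
$$\frac{(t-s)(s+1-t)}{t^2s(s+1)},\qquad\text{while}\qquad v^*=\frac{(t-1)(1-\alpha)}{t^2d}.$$
The former vanishes if $t$ is an integer. If $M\ge2\alpha^{-3/2}$, then $t\ge2$ and $t^3\ge4M$. Hence
$$(t-1)(1-\alpha)s(s+1)\ge t^3/8\ge d/4\ge d(t-s)(s+1-t),$$
so the former is again at most $v^*$. ∎

**Proposition 1.** *Under the hypotheses of Lemma 1, some dataset in $\mathbb R^d$ has $d+1$ admissible vectors, each with covariance exactly $\mathbf I$, such that the uniform distribution on their means has covariance $\frac{\kappa}{d-\kappa}\mathbf I$.*

*Proof.* Take $u$ from Lemma 1. Let $J\subseteq[M]$ be a random set, uniform given its size, with
$$\Pr[|J|=s]=\frac ts\Pr\left[u=\frac1s\right].$$
These probabilities sum to $t\,\mathbb Eu=1$. Also $\mathbb E|J|=t$, so $\Pr[a\in J]=\alpha$ for every $a\in[M]$. Conditioned on $a\in J$, the variable $1/|J|$ has the law of $u$.

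Define
$$y=\frac{\mathbb 1_J}{|J|}-\frac{\mathbb 1}{M}\in\mathbb 1^\perp\cong\mathbb R^d,\qquad f_a=e_a-\frac{\mathbb 1}{M}.$$
We will use the identities
$$\|f_a\|^2=\frac dM,\qquad\frac1t-\frac1M=\frac\kappa M,\qquad1-\frac1t=\frac{d-\kappa}M.$$

Condition on $a\in J$. The law of $y$ is invariant under permutations fixing $a$. Hence its mean is a multiple of $f_a$. For the same reason, its covariance has $f_a$ as an eigenvector and is scalar on the orthogonal complement of $f_a$ in $\mathbb 1^\perp$.

Since $\langle y,f_a\rangle=1/|J|-1/M$, the mean is $\frac\kappa df_a$, and the variance in the direction of $f_a$ is
$$\frac Md\,v^*=\frac{\kappa(d-\kappa)}{Md^2}=:\sigma^2.$$
Since $\|y\|^2=1/|J|-1/M$, the covariance has trace
$$\frac\kappa M-\frac{\kappa^2}{dM}=d\sigma^2.$$
The conditional covariance therefore equals $\sigma^2\mathbf I$.

Let the dataset be the law of $y/\sigma$. Conditioning on an event of probability $\alpha$ multiplies weights by at most $k$. So each conditional law is admissible, with covariance $\mathbf I$ and mean $\frac\kappa{d\sigma}f_a$. Finally, $\sum_af_a=0$ and $\sum_af_af_a^\top=\mathbf I$ on $\mathbb 1^\perp$. The means thus have covariance $\frac{\kappa^2}{d^2\sigma^2M}\mathbf I=\frac\kappa{d-\kappa}\mathbf I$. ∎

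**Remark 1.** For each $a$, this dataset has the form $\alpha\mathcal D_a+(1-\alpha)\mathcal E_a$ with $\operatorname{Cov}(\mathcal D_a)=\mathbf I$. The resulting lower bound therefore also applies to estimators given any number of independent samples from a contaminated distribution. For rational $\alpha$ the weights can be taken rational, so the dataset is an unweighted multiset.

### 3.2 An ellipsoid around the plausible means

Lemma 2, Proposition 2 and Corollary 1 hold for every $\alpha\in(0,1)$.

Let $\mathcal K$ be the set of positive semidefinite, entrywise nonnegative $n\times n$ matrices $\mathbf K$ for which $w=\mathbf K\mathbb 1$ is a probability vector and
$$\mathbf K_{ii}\le kq_iw_i\ \text{ for all }i,\qquad\mathbf X^\top(\operatorname{diag}(w)-\mathbf K)\mathbf X\preceq\mathbf I.$$
This set is compact and convex. Define
$$\mu(\mathbf K)=\mathbf X^\top w,\qquad\mathbf C(\mathbf K)=\mathbf X^\top(\mathbf K-ww^\top)\mathbf X.$$
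Cauchy–Schwarz gives $\mathbf K\succeq ww^\top$, so $\mathbf C(\mathbf K)\succeq\mathbf 0$. If $w$ is admissible, then $ww^\top\in\mathcal K$, with $\mu(ww^\top)=\mu_w$ and $\mathbf C(ww^\top)=\mathbf 0$. Expanding the definitions shows that, for any probability vector $p$,
$$\mathbf C\Big(\sum_ap_a\mathbf K_a\Big)=\sum_ap_a\mathbf C(\mathbf K_a)+\operatorname{Cov}_{a\sim p}\big(\mu(\mathbf K_a)\big).\tag{1}$$

**Lemma 2.** *Every $\mathbf K\in\mathcal K$ satisfies $\operatorname{edim}(\mathbf C(\mathbf K))\le\kappa$.*

*Proof.* Delete the indices with $w_i=0$, whose rows in $\mathbf K$ vanish, and put $\mathbf W=\operatorname{diag}(w)$. Both $\mathbf W-\mathbf K$ and $\mathbf K-ww^\top$ annihilate $\mathbb 1$. We may therefore translate the data so that $\mu(\mathbf K)=0$. Set
$$\mathbf A=\mathbf W^{1/2}\mathbf X,\qquad\mathbf G=\mathbf W^{-1/2}(\mathbf K-ww^\top)\mathbf W^{-1/2}\succeq\mathbf 0.$$
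Then $\mathbf C:=\mathbf C(\mathbf K)=\mathbf A^\top\mathbf G\mathbf A$. The last constraint defining $\mathcal K$ reads $\mathbf A^\top\mathbf A\preceq\mathbf I+\mathbf C$, which gives $\mathbf A(\mathbf I+\mathbf C)^{-1}\mathbf A^\top\preceq\mathbf I$. Hence
$$\operatorname{edim}(\mathbf C)=\operatorname{Tr}\left(\mathbf G\mathbf A(\mathbf I+\mathbf C)^{-1}\mathbf A^\top\right)\le\operatorname{Tr}\mathbf G=\sum_i\frac{\mathbf K_{ii}}{w_i}-1\le k-1.\qquad∎$$

**Proposition 2.** *One can efficiently find $c\in\mathbb R^d$ and $\mathbf 0\prec\mathbf Y\preceq\mathbf I$ such that every plausible mean $\mu$ satisfies*
$$(\mu-c)^\top\mathbf Y(\mu-c)\le\operatorname{Tr}(\mathbf I-\mathbf Y)\le\kappa.$$

*Proof.* By (1), the function $\log\det(\mathbf I+\mathbf C(\mathbf K))$ is concave on $\mathcal K$. Let $\mathbf K^*$ maximize it, and put $c=\mu(\mathbf K^*)$, $\mathbf C=\mathbf C(\mathbf K^*)$ and $\mathbf Y=(\mathbf I+\mathbf C)^{-1}$. For admissible $w$ and $s\in[0,1]$, identity (1) gives
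$$\mathbf C\big((1-s)\mathbf K^*+sww^\top\big)=(1-s)\mathbf C+s(1-s)(\mu_w-c)(\mu_w-c)^\top.$$
The derivative of the objective at $s=0$ is nonpositive. Thus
$$(\mu_w-c)^\top\mathbf Y(\mu_w-c)\le\operatorname{Tr}(\mathbf Y\mathbf C)=\operatorname{Tr}(\mathbf I-\mathbf Y).$$
Lemma 2 bounds the right side by $\kappa$. ∎

**Corollary 1.** *One can efficiently find a flat $F_0$ of dimension at most $2k$ within $\sqrt{2k}$ of every plausible mean. If $\alpha>\frac23$, one can efficiently find a point within distance $1$ of every plausible mean.*

*Proof.* At most $2\kappa$ eigenvalues of $\mathbf Y$ are below $\frac12$. The flat through $c$ spanned by their eigenvectors is within $\sqrt{2\kappa}$ of every plausible mean. If $\alpha>\frac23$, then $2\kappa<1$ and this flat is a point. ∎

**Theorem 4.** *Let $\alpha\le\frac12$, and let $D$ be an integer with $\kappa\le D<d$. Then*
$$\mathcal R(\alpha,d,D)\le\frac{\kappa(d-D)}{d-\kappa}=\frac{(1-\alpha)(d-D)}{\alpha(d+1)-1},$$
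*and an efficient estimator achieves this bound. Equality holds if $d+1\ge2\alpha^{-3/2}$ or if $\alpha(d+1)$ is an integer.*

*Proof.* *Lower bound.* In the dataset of Proposition 1, Fact 1 shows that every $D$-flat has average squared distance at least $\kappa(d-D)/(d-\kappa)$ from the $d+1$ means. For a random flat, one of these means has at least this expected squared distance.

*Upper bound.* Take $(c,\mathbf Y)$ from Proposition 2. Since $\operatorname{Tr}\mathbf Y\ge d-\kappa\ge d-D$, the matrix $\mathbf Y'=\frac{d-D}{\operatorname{Tr}\mathbf Y}\mathbf Y$ has eigenvalues in $[0,1]$ summing to $d-D$.

Partition $[0,d-D)$ into half-open intervals with these lengths. Draw $U$ uniformly from $[0,1)$, and select the eigenvectors whose intervals meet $U+\mathbb Z$. The projection $\mathbf\Pi$ onto their span has rank $d-D$ and expectation $\mathbf Y'$. For $F=c+\ker\mathbf\Pi$ and any plausible $\mu$,
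$$\mathbb E\operatorname{dist}(\mu,F)^2=(\mu-c)^\top\mathbf Y'(\mu-c)\le\frac{\kappa(d-D)}{d-\kappa}.\qquad∎$$

## 4 Between one flat and a list

Section 4.1 gives a clustering step similar to the post-processing in [DKKLT20], which we use again in Section 5. Section 4.2 proves the tradeoff.

### 4.1 Coarse clustering

Let a bar denote projection onto the flat $F_0$ of Corollary 1. Call a projected data point $z$ *central* if some probability vector $w\le kq$ has $\sum_iw_i\|\bar X_i-z\|^2\le4k$. This can be checked by sorting distances. Let $Z_r$ be a maximal set of central points with pairwise distances at least $r$.

**Lemma 3.** *The following hold.*

1. *Every plausible mean is within $r+2\sqrt k$ of $Z_r$.*
2. *The open ball of radius $s$ about a central point contains projected data of $q$-mass at least $\alpha(1-4k/s^2)$.*
3. *If $r^2\ge32k$, then $|Z_r|\le2k$.*

*Proof.* Since $\dim F_0\le2k$, every admissible $w$ satisfies
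$$\sum_iw_i\|\bar X_i-\bar\mu_w\|^2\le2k.\tag{2}$$
So some $\bar X_i$ is within $\sqrt{2k}$ of $\bar\mu_w$. This point is central, and by the Pythagorean theorem it is within $2\sqrt k$ of $\mu_w$. Maximality of $Z_r$ gives the first claim.

The second claim is Markov's inequality together with $q\ge\alpha w$. For the third, the open balls of radius $r/2$ about the points of $Z_r$ are disjoint, and each has mass at least $\alpha/2$. ∎

### 4.2 The tradeoff

**Theorem 5.** *Let $\alpha\le\frac12$, let $L\ge1$ and $D\ge0$ be integers, and put $B=L(D+1)$ and $\gamma=\alpha(B+1)-1$.*

1. *If $\gamma>0$, one can efficiently find $L$ $D$-flats whose union is within $O(\sqrt{k+L/\gamma})$ of every plausible mean.*
2. *Let $d\ge\max(2B,2\alpha^{-3/2})$. If $\gamma>0$, there is a dataset on which every union of $L$ $D$-flats misses some plausible mean by $\Omega(\sqrt{k+L/\gamma})$. If $\gamma\le0$, this distance can be made arbitrarily large.*

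*Proof.* We prove the lower and upper bounds separately.

*Lower bound.* Suppose that the plausible means include a translate of $\{\rho e_a:a\in[B+1]\}$. Given $L$ flats, some $D+2$ of these means have the same nearest flat. Their covariance has the eigenvalue $\rho^2/(D+2)$ with multiplicity $D+1$. By Fact 1, one of them has squared distance at least $\rho^2/(D+2)$ from the union.

If $\gamma\le0$, put equal masses on the points $\rho e_a$. Each is a plausible mean, and $\rho$ is arbitrary.

If $0<\gamma\le1$, let $J\subseteq[B+1]$ be a uniform pair with probability $\gamma$ and a uniform singleton otherwise. Then $\Pr[a\in J]=\alpha$. Given $a\in J$, the set is a pair with probability $p=2\gamma/(1+\gamma)$.

Let the dataset be the law of $\beta\mathbb 1_J$, where $\beta^2=B/p$. Given $a\in J$, its second moment about $\beta e_a$ is $\sum_{b\ne a}e_be_b^\top\preceq\mathbf I$, and its mean is
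$$\beta(1-p/B)e_a+\beta(p/B)\mathbb 1.$$
These means are plausible. Since $\gamma>0$ forces $B\ge2$, we have $\rho^2=\beta^2(1-p/B)^2\ge B/(8\gamma)$. The squared error is therefore at least
$$\frac{B}{8\gamma(D+2)}\ge\frac{L}{16\gamma}.$$

For any $\gamma>0$, the $L$ flats lie in a common $B$-flat, and $B>\kappa$. Proposition 1 and Fact 1 then give squared error at least $\kappa(d-B)/(d-\kappa)\ge k/4$. If $\gamma>1$, then $\gamma\ge\alpha(B+1)/2$, so $L/\gamma\le2k$ and this last bound suffices on its own.

*Upper bound.* Set $r^2=4096(k+L/\gamma)$, $Z=Z_r$ and $N=|Z|\le2k$. By Lemma 3, it suffices to cover $Z$ within distance $r$. If $N\le B$, we can cover it exactly. Otherwise let $j=N-B\ge1$, so that $N-k=j-1+\gamma k$. We will save $j$ dimensions using short pairs of points.

*Finding short pairs.* Let $r_z$ be the distance from $z$ to its nearest neighbor in $Z$. The open balls of radii $r_z/2$ are disjoint, so Lemma 3 gives
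$$\sum_{z\in Z}r_z^{-2}\ge\frac{N-k}{16k}.$$
Put $\ell=64k/\gamma$. The terms with $r_z^2>\ell$ contribute at most $N/\ell\le\gamma/32\le(N-k)/(32k)$. The remaining terms therefore sum to at least $(N-k)/(32k)$.

Build a matching by repeatedly pairing the two closest unmatched points. Fix $s>0$, and let $U$ be the set of points not in a pair of length at most $2s$. The points of $U$ are more than $2s$ apart. Hence those with $r_z\le s$ have distinct nearest neighbors, all outside $U$. It follows that
$$\#\{z:r_z\le s\}\le2|Z\setminus U|=4\cdot\#\{\text{pairs of length at most }2s\}.$$
In particular, the $i$th shortest pair has length at most twice the $(4i-3)$th smallest $r_z$.

Let $v_e$ be the difference vector of pair $e$, and let $\omega_e=\|v_e\|^{-2}$. Keep only the pairs with $\|v_e\|^2\le4\ell$. Their weights lie in $[\frac1{4\ell},r^{-2}]$, and
$$\sum_e\omega_e\ge\frac1{16}\cdot\frac{N-k}{32k}=\frac8{r^2}\left(1+\frac L{\gamma k}\right)(j-1+\gamma k)\ge\frac{8j}{r^2}.$$
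We can therefore greedily form $2j$ disjoint groups of pairs, each with total weight in $[r^{-2},2r^{-2})$. Since $k\le2B$, the number of points in a group is at most
$$\frac{16\ell}{r^2}\le\frac k{4L}\le\frac{D+1}2.$$

*Saving one dimension per group.* Within a group, choose signs $s_e$ one at a time so that each new cross term in $\|\sum_es_e\omega_ev_e\|^2$ is nonpositive. This squared norm is then at most $\sum_e\omega_e$. Hence
$$h=\frac{\sum_es_e\omega_ev_e}{\sum_e\omega_e}$$
has norm at most $r$. Move one endpoint of each pair so that $v_e$ becomes $v_e-s_eh$. Since $\sum_es_e\omega_e(v_e-s_eh)=0$, the moved points are affinely dependent.

*Filling the flats.* Give each flat $D+1$ slots. Fill the flats in order, first with the groups and then with the remaining points. A group of $m$ points is moved as above if $m-1$ slots remain in the current flat, and it then takes $m-1$ slots. Otherwise its points are inserted one by one, overflowing into the next flat.

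After an overflow the current flat is at most half full, so the next group fits. Thus at least $j$ of the $2j$ groups save a slot. We use at most $N-j=B$ slots and leave no gaps, so $L$ flats suffice. ∎

## 5 Covering every mean in PCA dimension

Throughout this section, $D=\lceil k\rceil-1$ and $\epsilon=k^{-1/100}$. In Lemmas 4 and 5 we assume that $k$ exceeds a sufficiently large absolute constant. These lemmas give two rounding procedures, and Section 5.3 shows that one of them always applies.

### 5.1 Rounding with dimensions to spare

**Lemma 4.** *Given a dataset, a point $c$, and $\mathbf 0\prec\mathbf Y\preceq\mathbf I$ with $\operatorname{Tr}(\mathbf I-\mathbf Y)\le D-\sqrt k$, one can efficiently find a $D$-flat $F$ such that*
$$\operatorname{dist}(\mu_w,F)^2\le(1+O(\epsilon))(\mu_w-c)^\top\mathbf Y(\mu_w-c)+2\epsilon k$$
*for every probability vector $w\le2kq$ with $\operatorname{Cov}_w\preceq\mathbf I$.*

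*Proof.* Translate so that $c=0$. Let $\Lambda=C\epsilon^{-4}\log k$ for a large constant $C$. We keep some directions and discard the others, as follows.

- Keep the eigenspaces of $\mathbf Y$ with eigenvalue at most $1/k$.
- Discard the eigenspaces with eigenvalue above $1-\epsilon$.
- Group the remaining eigenspaces into $O(\epsilon^{-1}\log k)$ subspaces $V_t$, on each of which the eigenvalues agree up to a factor $1+\epsilon$. Let $\tau_t$ be the trace of $\mathbf Y$ on $V_t$. If $\tau_t<\Lambda$, keep $V_t$. Otherwise discard a uniformly random subspace of $V_t$ of dimension $\lceil\tau_t\rceil$.

Let $F$ be the orthogonal complement of everything discarded.

*Dimension guarantee.* At most $2k$ eigenvalues are at most $1/k$, so these sum to at most $2$. In each $V_t$ we keep at most $\dim V_t-\tau_t+\Lambda$ dimensions. Therefore
$$\dim F\le\operatorname{Tr}(\mathbf I-\mathbf Y)+2+O(\epsilon^{-5}\log^2k)\le D.$$

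*Error guarantee.* Let $\mathbf\Pi$ project onto the sum of the random subspaces. Write $\bar{\mathbf\Pi}=\mathbb E\mathbf\Pi$ and $\|x\|_*^2=x^\top\bar{\mathbf\Pi}x$. On each $V_t$ we have $\bar{\mathbf\Pi}\preceq(1+O(\epsilon))\mathbf Y$. We also have $\mathbf\Pi\preceq k\bar{\mathbf\Pi}$ and $\operatorname{Tr}\bar{\mathbf\Pi}\le\sum_t\dim V_t\le k/\epsilon$. Define
$$\zeta_{ij}=\frac{|X_i^\top(\mathbf\Pi-\bar{\mathbf\Pi})X_j|}{\|X_i\|_*\|X_j\|_*},$$
with $0/0=0$. Then $\zeta_{ij}\le k$ always.

Apply Fact 2 with $\delta=\epsilon^2$, in each randomized $V_t$, to the two vectors $X_i/\|X_i\|_*\pm X_j/\|X_j\|_*$. A union bound and polarization give $\Pr[\zeta_{ij}>\epsilon^2]\le k^{-10}$. So with probability at least $\frac12$,
$$\sum_{i,j:\ \zeta_{ij}>\epsilon^2}q_iq_j\le2k^{-10}.$$
We check this inequality and resample until it holds.

Every $w$ in the statement then has $\sum_{i,j}w_iw_j\zeta_{ij}^2\le\epsilon^4+8k^{-6}\le4\epsilon^4$. By Cauchy–Schwarz and $\operatorname{Cov}_w\preceq\mathbf I$,
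$$|\mu_w^\top(\mathbf\Pi-\bar{\mathbf\Pi})\mu_w|\le2\epsilon^2\sum_iw_i\|X_i\|_*^2\le2\epsilon^2\left(\|\mu_w\|_*^2+k/\epsilon\right).$$
Thus $\mu_w^\top\mathbf\Pi\mu_w\le(1+2\epsilon^2)\|\mu_w\|_*^2+2\epsilon k$. On the wholly discarded eigenspaces, $\mathbf I\preceq\mathbf Y/(1-\epsilon)$. Adding these two orthogonal contributions proves the bound. ∎

### 5.2 Rounding a short list

**Lemma 5.** *Let $z_1,\dots,z_N\in\mathbb R^d$ with $N\le(1+\epsilon^{20})k$. Suppose that $\operatorname{edim}(\operatorname{Cov}_{a\sim p}(z_a))\le D$ for every probability vector $p$. Then one can efficiently find a $D$-flat within $(1+O(\epsilon))\sqrt k$ of every $z_a$.*

*Proof.* If $N\le D+1$, take the affine hull. Otherwise $N\ge k$. Let $j=N-D$.

For a positive probability vector $p$, let $z_p=\sum_ap_az_a$. Let $\mathbf A_p$ have rows $\sqrt{p_a}(z_a-z_p)$, and put $\mathbf H_p=(\mathbf I+\mathbf A_p\mathbf A_p^\top)^{-1}$. By hypothesis,
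$$\operatorname{Tr}\mathbf H_p=N-\operatorname{edim}(\mathbf A_p^\top\mathbf A_p)\ge j.\tag{3}$$

Use the subscript $0$ for uniform $p$. Suppose first that $\operatorname{Tr}\mathbf H_0\ge j+\sqrt k$. Then $\mathbf Y=(\mathbf I+\mathbf A_0^\top\mathbf A_0)^{-1}$ satisfies $\operatorname{Tr}(\mathbf I-\mathbf Y)\le D-\sqrt k$. It also satisfies $(z_a-z_0)^\top\mathbf Y(z_a-z_0)\le N$ for all $a$. Lemma 4 finishes this case, applied to the uniform dataset on the $z_a$ with $w$ a point mass.

From now on we may assume $\operatorname{Tr}\mathbf H_0<j+\sqrt k=O(\epsilon^{20}k)$.

*Choosing weights.* Call $a$ *exceptional* if $(\mathbf H_0)_{aa}>\epsilon^{12}$, and *ordinary* otherwise. There are $O(\epsilon^8k)$ exceptional indices. Let $p_a$ be proportional to $\epsilon^{-6}$ on these and to $1$ on the ordinary indices. The normalizing constant lies between $N$ and $(1+O(\epsilon^2))N$.

Write $\mathbf A=\mathbf A_p$ and $\mathbf H=\mathbf H_p$. The ridge regression identity gives
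$$\mathbf H_{aa}=\min_v\left\{\|e_a-\mathbf Av\|^2+\|v\|^2\right\}.$$
The unit vector $(\sqrt{p_b})_b$ is orthogonal to the range of $\mathbf A$. Allowing a free multiple of it in the residual therefore lowers the minimum by exactly $p_a$. After rescaling the variables, we obtain
$$\mathbf H_{aa}-p_a=\min_{f\text{ affine}}\left\{\sum_b\frac{p_b}{p_a}\big(\delta_{ab}-f(z_b)\big)^2+\frac{\|\nabla f\|^2}{p_a}\right\}.$$
For ordinary $a$, every coefficient on the right is at most $\epsilon^{-6}$ times its value under uniform weights. Hence
$$\mathbf H_{aa}\le p_a+\epsilon^{-6}(\mathbf H_0)_{aa}\le2\epsilon^6\qquad\text{for ordinary }a.\tag{4}$$

*Reducing the rank.* Let $\theta=c_0\epsilon^2$ for a small constant $c_0$. Let $\mathbf P$ project onto the eigenspaces of $\mathbf H$ with eigenvalue above $\theta$. Put $\mathbf H'=(\mathbf I-\mathbf P)\mathbf H$ and $m=j-\operatorname{rank}\mathbf P$. By (3) and $\mathbf H\preceq\mathbf I$, we have $\tau:=\operatorname{Tr}\mathbf H'\ge m$.

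If $m\le0$, set $\mathbf E=\mathbf P\mathbf A$. Then $\mathbf A-\mathbf E$ has rank at most $N-j=D$.

If $m\ge1$, let $\mathbf R$ be an $N\times m$ matrix of independent uniform signs, and let $\mathbf G=\mathbf R^\top\mathbf H'\mathbf R$. We claim that, with probability at least $\frac12$,
$$\mathbf G\succeq(1-\epsilon)m\mathbf I,\qquad|(\mathbf P\mathbf R)_{ab}|\le\sqrt{6\mathbf P_{aa}\log N}\ \text{ for all }a,b.\tag{5}$$

For a fixed unit vector $v$, Fact 3 applies to $\mathbf Rv$. It gives $|v^\top\mathbf Gv-\tau|\le\epsilon\tau/2$ except with probability $2e^{-\Omega(m/c_0)}$. Take a union bound over a $\frac14$-net of the sphere with at most $9^m$ points. For small $c_0$, this yields $\|\mathbf G-\tau\mathbf I\|\le\epsilon\tau$ with probability at least $\frac34$. The second condition in (5) fails with probability at most $2/N$, by Hoeffding's inequality and $\sum_b\mathbf P_{ab}^2=\mathbf P_{aa}$. This proves the claim.

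Resample until (5) holds, and set
$$\mathbf E=\mathbf P\mathbf A+\mathbf E',\qquad\mathbf E'=(\mathbf I-\mathbf P)\mathbf R\mathbf G^{-1}\mathbf R^\top\mathbf H'\mathbf A.$$
Then $\mathbf P(\mathbf A-\mathbf E)=\mathbf 0$ and $\mathbf R^\top\mathbf H'(\mathbf A-\mathbf E)=\mathbf 0$. The ranges of $\mathbf P$ and $\mathbf H'\mathbf R$ are orthogonal, and the latter has dimension $m$ because $\mathbf G$ is invertible. So again $\operatorname{rank}(\mathbf A-\mathbf E)\le N-j=D$.

In both cases, let $F$ be $z_p$ plus the row space of $\mathbf A-\mathbf E$. Writing $\mathbf E_a$ for row $a$ of $\mathbf E$, we have $\operatorname{dist}(z_a,F)\le\|\mathbf E_a\|/\sqrt{p_a}$.

*Error guarantee.* Since $\mathbf A\mathbf A^\top=\mathbf H^{-1}-\mathbf I$, we have
$$\mathbf P\mathbf A\mathbf A^\top\mathbf P\preceq\frac{\mathbf P}\theta\preceq\frac{\mathbf H}{\theta^2},\qquad\mathbf H'\mathbf A\mathbf A^\top\mathbf H'\preceq\mathbf H'.$$
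By the first inequality, row $a$ of $\mathbf P\mathbf A$ has norm at most $\sqrt{\mathbf H_{aa}}/\theta$. By the second,
$$\mathbf E'\mathbf E'^\top\preceq(\mathbf I-\mathbf P)\mathbf R\mathbf G^{-1}\mathbf R^\top(\mathbf I-\mathbf P).$$
Every entry of $\mathbf R$ has absolute value one, so (5) gives
$$\|\mathbf E'_a\|\le\frac{1+\sqrt{6\mathbf P_{aa}\log N}}{\sqrt{1-\epsilon}}.$$
Using $\mathbf P_{aa}\le\mathbf H_{aa}/\theta$ and $\log N\le\epsilon^{-2}$, we conclude that
$$\|\mathbf E_a\|\le1+O(\epsilon)+O(\epsilon^{-2})\sqrt{\mathbf H_{aa}}.$$

For ordinary $a$, this is $1+O(\epsilon)$ by (4), and $p_a^{-1/2}\le(1+O(\epsilon))\sqrt k$. For exceptional $a$, it is $O(\epsilon^{-2})$, and $p_a^{-1/2}=O(\epsilon^3\sqrt k)$. In both cases the distance is at most $(1+O(\epsilon))\sqrt k$. ∎

### 5.3 Putting it all together

**Theorem 6.** *Let $\alpha\le\frac12$. One can efficiently find a flat of dimension at most $\lceil1/\alpha\rceil-1$ that is within $(1+O(\alpha^{1/100}))\alpha^{-1/2}$ of every plausible mean.*

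*Proof.* If $k$ is below the constant required by Lemmas 4 and 5, apply Theorem 5 with $L=1$. There $\gamma\ge\alpha$, so the error is $O(\sqrt k)$, which suffices for bounded $k$.

Now let $k$ be large. Set $\eta=\epsilon^{21}$, $r^2=4k/\eta$ and $Z=Z_{3r}$. By Lemma 3, every plausible mean is within $4r$ of $Z$. The open balls of radius $r$ about the points of $Z$ are at distance at least $r$ from one another, and each has projected mass at least $(1-\eta)\alpha$. In particular, $|Z|\le k/(1-\eta)$.

*Case 1: $|Z|\le(1-\eta)k$.* The affine hull $F_1$ of $Z$ has dimension at most $\kappa-\eta k$. Take $(c,\mathbf Y)$ from Proposition 2, and define
$$\phi(x)=(1-\epsilon\eta)(x-c)^\top\mathbf Y(x-c)+\epsilon\eta\operatorname{dist}(x,F_1)^2.$$
Every plausible mean has $\phi(\mu)\le(1+64\epsilon)k$.

Completing the square gives $\phi(x)\ge(x-c')^\top\mathbf Y'(x-c')$, where $c'$ minimizes $\phi$ and $\mathbf Y'$ is the matrix of its quadratic part. We have $\mathbf 0\prec\mathbf Y'\preceq\mathbf I$ and
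$$\operatorname{Tr}(\mathbf I-\mathbf Y')\le(1-\epsilon\eta)\kappa+\epsilon\eta(\kappa-\eta k)=\kappa-k^{0.57}\le D-\sqrt k.$$
Lemma 4 now gives the required flat.

*Case 2: $|Z|>(1-\eta)k$.* We will construct a short list to which Lemma 5 applies.

For each $z\in Z$, choose weights $0\le q^z\le q$ of total mass $(1-\eta)\alpha$, supported on points that project into the ball about $z$. The remainder $q^0=q-\sum_zq^z$ has mass at most $2\eta$.

Given an admissible $w$, split it into pieces $w^z_i=w_iq_i^z/q_i$ and $w^0_i=w_iq^0_i/q_i$. By (2) and Markov's inequality, at least $0.9$ of the mass of $w$ projects within $\sqrt{20k}<r/2$ of $\bar\mu_w$. This region meets at most one of the balls. Hence either $w^z$ has mass at least $0.7$ for some $z$, or $w^0$ has mass at least $0.2$.

Once normalized, this piece has second moment at most $5\mathbf I$ about $\mu_w$. So its covariance is at most $5\mathbf I$, and its mean is within $\sqrt5$ of $\mu_w$. After the unprojected data is scaled by $1/\sqrt5$, the piece is admissible in one of the following datasets:

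- the normalization of some $q^z$, with inlier fraction $0.7$;
- the normalization of $q^0$, with inlier fraction $1/(10\eta k)$.

On each dataset of the first kind, Corollary 1 gives one point with error $O(1)$. On the second, Lemma 3 gives at most $20\eta k$ points with error $O(\sqrt{\eta k})$. We skip any dataset that is empty or whose relaxation is infeasible. After undoing the scaling, we have a list of at most
$$\frac k{1-\eta}+20\eta k\le(1+\epsilon^{20})k$$
points, and every plausible mean is within $\epsilon\sqrt k$ of one of them.

For each listed point $y$, search the relaxation $\mathcal K$ of the original dataset for a matrix $\mathbf K$ with $\|\mu(\mathbf K)-y\|\le\epsilon\sqrt k$. This is a convex feasibility problem. Replace $y$ by $\mu(\mathbf K)$ if a solution exists, and delete $y$ otherwise.

Every plausible mean is within $2\epsilon\sqrt k$ of the new list, because $ww^\top\in\mathcal K$ for admissible $w$. By (1), monotonicity of $\operatorname{edim}$, and Lemma 2, every distribution on the new list has a covariance of effective dimension at most $\kappa\le D$. Lemma 5 and the triangle inequality complete the proof. ∎
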